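\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\cj}{\mathbin{\&}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}([0,1])}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{A short proof of the unicity criterion for stable models in multi-adjoint normal logic programming,\\ with two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cornejo, Lobo and Medina stated that a finite multi-adjoint normal logic program on the subintervals of $[0,1]$, built from exponential interval products and the standard negation, has exactly one stable model if its weights satisfy an explicit inequality.

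This paper derives that theorem from an elementary estimate for products and Banach's theorem, without differential calculus or a separate existence result. The proof also works without the boundary condition of multi-adjoint lattices, provided that rules with unequal body exponents satisfy a second inequality. An example shows that this proviso cannot be dropped.

The existence theorem on which the original proof relies is false as stated. We prove a corrected version, for continuous operators on convex compact sublattices of $\mathbb{R}^d$, under an additional condition on positive recursion.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In multi-adjoint logic programming~\cite{MOV}, rules carry weights from a lattice and each rule may use its own implication. A program without negation has a least model. Once negation is allowed, the stable models~\cite{GL} take over that role, and a program may have none or many of them. The closest earlier results on their existence and unicity are the following.

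\begin{itemize}
\item Madrid and Ojeda-Aciego~\cite{MO} treated normal residuated programs on $[0,1]$. They obtained existence for continuous connectives, and a unicity criterion for the product t-norm with the standard negation.
\item Cornejo, Lobo and Medina~\cite{CLM} stated multi-adjoint extensions of both results: existence for continuous operators on a convex compact set (their Theorem~28), and unicity on the lattice $\CC$ of subintervals of $[0,1]$ under an inequality on the weights (their Theorem~34).
\end{itemize}

The only proof of the latter theorem known to us is the one in~\cite{CLM}. It bounds the partial derivatives of the immediate consequence operator and applies the mean value theorem to programs with one rule per head. It then reaches general programs through a partition and two auxiliary programs. Banach's theorem gives a unique fix-point, and the existence theorem is invoked to show that this fix-point is stable.

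We keep from~\cite{CLM} the idea of a contraction on the interpretations bounded by the weights; see also~\cite{Fit} for metric methods in logic programming. The difference is that we estimate the operator with separate arguments for the positive and the negated symbols. This operator is standard in approximation fixpoint theory~\cite{DMT}, and was applied to fuzzy programs in~\cite{KHS}. One estimate for it, obtained by changing the factors of a product one at a time, yields existence, unicity and stability together. The contributions are these.

\begin{enumerate}
\item We give a short, self-contained proof of \cite[Theorem~34]{CLM} as stated (Theorem~\ref{th:uni} and Corollary~\ref{cor:uni}).
\item That statement assumes a multi-adjoint lattice, whose boundary condition forces all exponents of the interval products to be $1$. The example accompanying it in~\cite{CLM} uses other exponents, so a wider reading was evidently intended. In that reading the statement is false (Example~\ref{ex:three}). Theorem~\ref{th:uni} proves it for arbitrary exponents, with one more inequality for each rule whose two body exponents differ.
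\item \cite[Theorem~28]{CLM} is false as stated (Example~\ref{ex:none}), so only a restricted form can be proved. We prove it on convex compact sublattices of $\mathbb{R}^d$ when positive recursion is \emph{non-amplifying} (Theorem~\ref{th:ex}). On $[0,1]$, the non-amplifying continuous aggregators are exactly those that guarantee a stable model for all continuous conjunctors and negations of a multi-adjoint normal lattice (Proposition~\ref{prop:sharp}).
\end{enumerate}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:uni} contains the proof of unicity. Section~\ref{sec:ex}, which that proof does not use, deals with existence, and Section~\ref{sec:con} closes with two questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Multi-adjoint normal logic programs}

Let $(L,\leq)$ be a complete lattice with bounds $\bot$ and $\top$. An \emph{adjoint pair} $(\cj,\leftarrow)$ consists of two binary operations on $L$ such that the conjunctor $\cj$ is monotonic and $x\leq(y\leftarrow z)$ is equivalent to $x\cj z\leq y$. A \emph{negation} is an order-reversing mapping $\neg\colon L\to L$ that exchanges $\bot$ and $\top$. An \emph{aggregator} is a monotonic mapping $@\colon L^k\to L$.

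The lattice $L$, with finitely many adjoint pairs $(\cj_i,\leftarrow_i)$ and a negation, is a \emph{multi-adjoint normal lattice} if it satisfies the \emph{boundary condition}
\begin{equation}\label{eq:boundary}
\top\cj_i x=x\cj_i\top=x\qquad\text{for all $x\in L$ and all $i$.}
\end{equation}

\begin{definition}
A \emph{program} $\PP$ is a finite non-empty set of rules
\[
r=\langle p\leftarrow_i @[q_1,\dots,q_h,\neg q_{h+1},\dots,\neg q_k];\ \vartheta\rangle ,
\]
where the \emph{head} $p$ is a propositional symbol, $q_1,\dots,q_k$ are distinct propositional symbols, and $\vartheta\in L$ is the \emph{weight}. A \emph{fact} has $k=0$ and body $\top$. If \eqref{eq:boundary} holds, $\PP$ is a \emph{multi-adjoint normal logic program} (MANLP).
\end{definition}

Let $\Pi$ be the set of symbols occurring in $\PP$. An \emph{interpretation} is an element of $L^\Pi$, and $\sqsubseteq$ is the pointwise order. An interpretation is a \emph{model} if the implication in each rule evaluates to at least the weight of that rule.

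\subsection{Stable models and the immediate consequence operator}

The \emph{reduct} $\PP_J$ is obtained from $\PP$ by replacing each $\neg q$ with the constant $\neg J(q)$. An interpretation $M$ is a \emph{stable model} of $\PP$ if it is a minimal model of $\PP_M$. For a rule $r$ as above and interpretations $I,J$, put
\begin{align*}
v_r(I,J)&=\vartheta\cj_i @[I(q_1),\dots,I(q_h),\neg J(q_{h+1}),\dots,\neg J(q_k)],\\
T(I,J)(p)&=\sup\{v_r(I,J)\mid r\in\PP\text{ has head }p\}.
\end{align*}
The immediate consequence operator is $T_\PP(I)=T(I,I)$. The mapping $T$ is monotonic in its first argument and, by adjointness,
\begin{equation}\label{eq:model}
I\text{ is a model of }\PP_J\quad\text{if and only if}\quad T(I,J)\sqsubseteq I .
\end{equation}

\begin{lemma}\label{lem:fix}
Every stable model $M$ satisfies $T_\PP(M)=M$.
\end{lemma}
\begin{proof}
Let $N=T(M,M)$. By \eqref{eq:model}, $N\sqsubseteq M$, so $T(N,M)\sqsubseteq T(M,M)=N$. Hence $N$ is a model of $\PP_M$, and minimality gives $N=M$.\qed
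\end{proof}

\subsection{Two fix-point theorems}

We use two classical results~\cite{GD}. The second is needed only in Section~\ref{sec:ex}.

\begin{theorem}[Banach]
A mapping of a non-empty complete metric space into itself with a Lipschitz constant $\lambda<1$ has exactly one fix-point, and all its orbits converge to that point.
\end{theorem}

\begin{theorem}[Brouwer]
A continuous mapping of a non-empty convex compact subset of $\mathbb{R}^n$ into itself has a fix-point.
\end{theorem}

\section{On the unicity of stable models}\label{sec:uni}

\subsection{Unicity for programs defined on $\CC$}

The lattice $\CC=\{[a,b]\mid 0\leq a\leq b\leq1\}$ is ordered endpoint by endpoint. We write $x=[x^1,x^2]$ and $I(p)=[I^1(p),I^2(p)]$. The negation is $\neg[a,b]=[1-b,1-a]$. For positive integers $\alpha\geq\beta$ and $\gamma\geq\delta$, the \emph{exponential interval product} (ei-product) is
\[
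[a,b]\cj^{\alpha\gamma}_{\beta\delta}[c,d]=[a^\alpha c^\gamma,\ b^\beta d^\delta].
\]
It preserves suprema in its first argument, so it has an adjoint implication $\leftarrow^{\alpha\gamma}_{\beta\delta}$. We call $\gamma$ and $\delta$ its \emph{body exponents}, and write $*$ for the ei-product whose exponents are all $1$.

\begin{definition}
An \emph{ei-program} is a program on $\CC$ with rules
\[
r=\langle p\leftarrow^{\alpha\gamma}_{\beta\delta}q_1*\dots*q_h*\neg q_{h+1}*\dots*\neg q_k;\ [\vartheta^1,\vartheta^2]\rangle ,
\]
where the exponents may depend on the rule.
\end{definition}

For such a rule put $(c_1,e_1)=((\vartheta^1)^\alpha,\gamma)$ and $(c_2,e_2)=((\vartheta^2)^\beta,\delta)$. The two endpoints of $v_r(I,J)$ are then
\begin{equation}\label{eq:value}
v_r^l(I,J)=c_l\prod_{j\leq h}I^l(q_j)^{e_l}\prod_{j>h}\bigl(1-J^{3-l}(q_j)\bigr)^{e_l},\qquad l=1,2.
\end{equation}
Let $\vartheta_p=[\vartheta_p^1,\vartheta_p^2]$ be the supremum of the weights of the rules with head $p$, which is $[0,0]$ if there is no such rule. With empty products and $0^0$ equal to $1$, define
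\[
\lambda_l(r)=c_l\,e_l\Biggl(\sum_{j\leq h}(\vartheta^l_{q_j})^{e_l-1}\prod_{\substack{i\leq h\\ i\neq j}}(\vartheta^l_{q_i})^{e_l}+(k-h)\prod_{i\leq h}(\vartheta^l_{q_i})^{e_l}\Biggr).
\]
The inequality assumed in \cite[Theorem~34]{CLM} is exactly $\lambda_2(r)<1$.

Let $\lambda$ be the largest of the numbers $\lambda_l(r)$, for $r\in\PP$ and $l=1,2$. Let $A$ be the set of interpretations with $I(p)\leq\vartheta_p$ for all $p$. It is a non-empty closed subset of $\mathbb{R}^{2|\Pi|}$, which we equip with the maximum norm. By \eqref{eq:value}, the value of a rule never exceeds its weight, so \emph{$T$ takes all its values in $A$}.

\begin{lemma}\label{lem:lip}
For every ei-program and all $I,J,I',J'\in A$,
\[
\|T(I,J)-T(I',J')\|\leq\lambda\max\{\|I-I'\|,\|J-J'\|\}.
\]
\end{lemma}
\begin{proof}
Let $\varepsilon=\max\{\|I-I'\|,\|J-J'\|\}$. If $x_j,y_j\in[0,m_j]$ and $|x_j-y_j|\leq\varepsilon$ for all $j$, then changing one factor at a time gives
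\[
\Bigl|\prod_j x_j-\prod_j y_j\Bigr|\leq\varepsilon\sum_j\prod_{i\neq j}m_i .
\]
Apply this to the product in \eqref{eq:value}, writing each power as $e_l$ equal factors. The factors $I^l(q_j)$ are bounded by $\vartheta^l_{q_j}$, and the other $e_l(k-h)$ factors by $1$. The result is $|v^l_r(I,J)-v^l_r(I',J')|\leq\lambda_l(r)\,\varepsilon$. Each coordinate of $T$ is zero or a maximum of such functions $v_r^l$, and $|\max_r a_r-\max_r b_r|\leq\max_r|a_r-b_r|$.\qed
\end{proof}

\begin{theorem}\label{th:uni}
Let $\PP$ be an ei-program. Suppose that $\lambda_2(r)<1$ for every rule, and that $\lambda_1(r)<1$ for every rule with $\gamma>\delta$. Then $\PP$ has exactly one stable model, and the iterates of $T_\PP$ converge to it from every interpretation.
\end{theorem}
\begin{proof}
If $\gamma=\delta$, then $\lambda_1(r)\leq\lambda_2(r)$, because $c_1\leq c_2$ and $\vartheta^1_q\leq\vartheta^2_q$ for all $q$. Hence $\lambda<1$, and $T_\PP$ is a contraction of $A$ by Lemma~\ref{lem:lip}. All values of $T_\PP$ lie in $A$, so by Banach's theorem it has exactly one fix-point $M$, and all its orbits converge to $M$. By Lemma~\ref{lem:fix}, no other interpretation is stable.

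By \eqref{eq:model}, $M$ is a model of $\PP_M$. Let $N\sqsubseteq M$ be any model of $\PP_M$. Then $N\in A$ and $T(N,M)\sqsubseteq N\sqsubseteq M=T(M,M)$, so Lemma~\ref{lem:lip} gives
\[
\|M-N\|\leq\|T(M,M)-T(N,M)\|\leq\lambda\|M-N\| .
\]
Therefore $N=M$, and $M$ is stable.\qed
\end{proof}

\begin{corollary}[Theorem~34 of \cite{CLM}]\label{cor:uni}
If an ei-program is a MANLP and all its rules satisfy $\lambda_2(r)<1$, then it has exactly one stable model.
\end{corollary}
\begin{proof}
Condition \eqref{eq:boundary} gives $[c^\gamma,d^\delta]=[c,d]$ for all $[c,d]$. So $\gamma=\delta=1$ in every rule, and Theorem~\ref{th:uni} applies.\qed
\end{proof}

\subsection{Unequal body exponents}

Theorem~\ref{th:uni} also covers the program of \cite[Example~35]{CLM}, which violates \eqref{eq:boundary}. For its four rules the pairs $(\lambda_1,\lambda_2)$ are $(0.7,0.8)$, $(0.2352,0.8)$, $(0.28,0.9)$ and $(0,0.9)$.

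The proof in~\cite{CLM} asserts that $\lambda_1(r)\leq\lambda_2(r)$ for all exponents. This can fail when $\gamma>\delta$, because of the factor $e_l$, and unicity can fail with it.

\begin{example}\label{ex:three}
Consider the ei-program with the two rules
\begin{align*}
r_1&=\langle p\leftarrow\neg q;\ [0.99,0.99]\rangle, & (\alpha,\beta,\gamma,\delta)&=(1,1,10,1),\\
r_2&=\langle q\leftarrow\neg p;\ [0,0.4]\rangle, & (\alpha,\beta,\gamma,\delta)&=(1,1,2,2).
\end{align*}
The inequality of~\cite{CLM} holds, since $\lambda_2(r_1)=0.99$ and $\lambda_2(r_2)=0.8$. Here $T(I,J)$ does not depend on $I$, so every fix-point of $T_\PP$ is stable by \eqref{eq:model}. For $0\leq x\leq0.99$, the interpretation
\[
p\mapsto[x,\,0.99],\qquad q\mapsto[0,\,0.4(1-x)^2]
\]
is a fix-point exactly when $x=g(x)$, where $g(x)=0.99\,(1-0.4(1-x)^2)^{10}$. Now
\[
g(0)>0,\quad g(0.5)<0.9^{10}<0.5,\quad g(0.9)\geq0.99\cdot0.96>0.9,\quad g(0.99)<0.99 .
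\]
By the intermediate value theorem, there are at least three stable models.\qed
\end{example}

\section{On the existence of stable models}\label{sec:ex}

\subsection{Continuity is not sufficient}

According to \cite[Theorem~28]{CLM}, a MANLP on a non-empty convex compact subset of a Euclidean space has a stable model whenever its conjunctors, negation and aggregators are continuous. The following counterexample adapts a familiar device of fuzzy answer set programming, namely recursion through the {\L}ukasiewicz disjunction (see, for instance,~\cite{BSVD}).

\begin{example}\label{ex:none}
On $[0,1]$ take the product adjoint pair, $\neg x=1-x$ and $@[x,y]=\min\{1,x+y\}$. Let $\PP$ consist of
\[
\langle p\leftarrow @[s,\neg q];1\rangle,\qquad\langle s\leftarrow p;1\rangle,\qquad\langle q\leftarrow p;1\rangle .
\]
If $J(q)=1$, the zero interpretation is a model of $\PP_J$, so $J$ is not a minimal one. If $J(q)<1$, every model $I$ of $\PP_J$ satisfies $I(p)\geq\min\{1,I(p)+1-J(q)\}$. This forces $I(p)=1$ and hence $I(q)=1$, so $J$ is not a model of $\PP_J$. Thus $\PP$ has no stable model.\qed
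\end{example}

The argument in~\cite{CLM} takes the least model of $\PP_J$ to be continuous in $J$ because it is reached by countably many continuous steps. In the example it jumps at $J(q)=1$. The fix-point strategy of~\cite{CLM} does work when the number of steps is bounded, and we now give a condition that bounds it.

\subsection{Existence in convex compact sublattices}

Let $K\subseteq\mathbb{R}^d$ be a non-empty convex compact sublattice for the coordinatewise order, such as $[0,1]^d$ or $\CC$. For real vectors $x\leq y$, put
\[
\mu(x,y)=\max\{y_i\mid x_i<y_i\},\qquad\text{with }\max\emptyset=-\infty .
\]

\begin{definition}
A monotonic mapping $f\colon K^m\to K^n$ is \emph{non-amplifying} if $\mu(f(x),f(y))\leq\mu(x,y)$ whenever $x\leq y$.
\end{definition}

In words, an output coordinate that rises ends no higher than some input coordinate that rises. Constants, projections and the binary supremum are non-amplifying, and so are tuples and compositions of non-amplifying mappings. On $[0,1]$, every monotonic $f\leq\min$ is non-amplifying. This includes every conjunctor satisfying \eqref{eq:boundary}.

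For scalar functions, the notion is the order dual of the weakly superior functions of Ramalingam and Reps~\cite{RR}. The counting step in the next proof is the idea behind Dijkstra's algorithm, as generalized by Knuth~\cite{Knu}.

The \emph{positive graph} of $\PP$ has vertex set $\Pi$ and an edge from the head of each rule to each unnegated symbol in its body. By a \emph{component} we mean a strongly connected component of this graph.

\begin{theorem}\label{th:ex}
Let $\PP$ be a program on a non-empty convex compact sublattice $K$ of $\mathbb{R}^d$, with continuous conjunctors, negation and aggregators. Suppose that each $v_r(I,J)$ is non-amplifying in the values of $I$ on the component of the head of $r$, whenever $J$ and the other values of $I$ are fixed. Then $\PP$ has a stable model.
\end{theorem}
\begin{proof}
Fix $J$, let $I_0$ be the least interpretation and put $I_{t+1}=T(I_t,J)$. This sequence is increasing. We claim that it is constant from $t=d|\Pi|$ on.

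List the components so that no edge leads to a later one. Let $S$ be a component, and suppose that the values on all earlier components are constant for $t\geq t_0$. For these $t$, the restrictions $x_t$ of $I_t$ to $S$ satisfy $x_{t+1}=f(x_t)$ for a single non-amplifying mapping $f$. Hence $\mu_t=\mu(x_t,x_{t+1})$ is non-increasing. If $x_t\neq x_{t+1}$, some coordinate rises to $\mu_t$ at this step. It never rises again, since that would give $\mu_{t'}>\mu_t$ for some $t'>t$. There are $d|S|$ coordinates, so $x_t$ reaches a fix-point of $f$ by time $t_0+d|S|$. The claim follows by induction along the list.

Put $R(J)=I_{d|\Pi|}$. By the claim and \eqref{eq:model}, $R(J)$ is a model of $\PP_J$. It is the least one, because every model of $\PP_J$ lies above each $I_t$, by induction on $t$. The mapping $R\colon K^\Pi\to K^\Pi$ is built from a fixed finite number of continuous operations. By Brouwer's theorem it has a fix-point, which is a stable model.\qed
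\end{proof}

\begin{example}
The non-amplifying condition holds in each of these cases.
\begin{enumerate}
\item The positive graph has no cycles or loops. The functions in question are then constant.
\item $K=[0,1]$, and the conjunctors and bodies are built from t-norms. For continuous connectives, this recovers the existence result of~\cite{MO} for finite programs.
\item $\PP$ is an ei-program. By \eqref{eq:value}, $v_r^l$ depends on $I$ only through the numbers $I^l(q_j)$ with $j\leq h$, and it is at most each of them.
\end{enumerate}
In particular, every ei-program has a stable model, whatever its weights and exponents.\qed
\end{example}

On the unit interval, no weaker condition on the aggregator alone is sufficient.

\begin{proposition}\label{prop:sharp}
For a continuous aggregator $@\colon[0,1]^k\to[0,1]$, the following are equivalent.
\begin{enumerate}
\item[(a)] $@$ is non-amplifying.
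\item[(b)] A stable model exists for every MANLP on $[0,1]$ with continuous conjunctors and negation in which each body is $1$, a literal, or $@$ applied to literals.
\end{enumerate}
\end{proposition}
\begin{proof}
If (a) holds, each $v_r(\cdot,J)$ is a composition of non-amplifying mappings, and Theorem~\ref{th:ex} gives (b).

Suppose that (a) fails. Then there are $x\leq y$ with $@[x]<@[y]$ such that $y_i<@[y]$ whenever $x_i<y_i$. Lower the coordinates of $y$ to those of $x$ one at a time, and let $i$ be the first coordinate at which the value of $@$ drops. With the other coordinates held at their current values $a_j$, put $\varphi(t)=@[a_1,\dots,a_{i-1},t,a_{i+1},\dots,a_k]$. Then $\varphi(y_i)=@[y]$ exceeds both $y_i>0$ and $\varphi(0)$. Set $u=\max\{y_i,\varphi(0)\}$ and choose $u<v<w<\varphi(y_i)$.

Take an increasing homeomorphism $\sigma$ of $[0,1]$ sending $u,v,w$ to $\frac15,\frac25,\frac45$, and transport the {\L}ukasiewicz connectives:
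\[
a\cj b=\sigma^{-1}\bigl(\max\{0,\sigma(a)+\sigma(b)-1\}\bigr),\qquad\neg a=\sigma^{-1}(1-\sigma(a)).
\]
These operations are continuous and, with the residuum of $\cj$, form a multi-adjoint normal lattice. They satisfy $w\cj u=0$, $w\cj v=u$, $\neg v>v$ and $\neg w=u$. Let $\PP$ consist of the facts $\langle s_j\leftarrow1;a_j\rangle$ for $j\neq i$, together with
\[
\langle p\leftarrow\neg p;1\rangle,\qquad\langle s_i\leftarrow p;w\rangle,\qquad\langle p\leftarrow @[s_1,\dots,s_k];1\rangle .
\]
Suppose that $M$ is a stable model, and put $z=M(p)$. By Lemma~\ref{lem:fix}, $M(s_j)=a_j$ for $j\neq i$, and $z=\max\{\neg z,\varphi(w\cj z)\}$. From $z\geq\neg z$ we get $z>v$. Hence $z\geq\varphi(u)\geq\varphi(y_i)>w$, and so $\neg z\leq u$. Lowering $M(p)$ to $u$ and $M(s_i)$ to $0$ now gives a strictly smaller model of $\PP_M$, because $\neg z\leq u$, $w\cj u=0$ and $\varphi(0)\leq u$. This contradiction shows that (b) fails.\qed
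\end{proof}

\section{Conclusions and future work}\label{sec:con}

The unicity criterion of Cornejo, Lobo and Medina follows from one Lipschitz estimate used twice: once to find the only fix-point, and once to show that it is stable. Without the boundary condition the same proof applies, provided that the lower endpoint is also controlled in rules with $\gamma>\delta$. Continuity alone does not give existence. On convex compact sublattices of $\mathbb{R}^d$, it does when positive recursion is non-amplifying.

Two questions are left open here. One is to determine the families of ei-products with $\gamma>\delta$ for which $\lambda_2(r)<1$ alone implies unicity. The other is to extend Theorem~\ref{th:ex} to convex compact lattices whose order is not coordinatewise.

\end{document}
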